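# How Long Must a Universal Plan Be? An Ω(n^{5/3}) Lower Bound for Planar Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal plan is a fixed action sequence that brings a sensorless robot to its goal in every environment of a given class. Timperi, LaValle and LaValle showed that such plans exist for finite connected planar grids, where the robot takes unit steps in four directions and a blocked step does nothing. We prove that, in this model, every plan needs $\Omega(n^{5/3})$ steps on some grid with at most $n$ cells. This appears to be the first superlinear lower bound. It holds for corridors without branches, and for the expected time of randomized plans, for which $O(n^2)$ suffices. We also consider a robot that follows a plan fixed in advance and senses only whether it is at the initial state or at a goal state. Inferring an optimal plan from these readings takes $\Omega(n^{8/3})$ steps in the worst case. With unrestricted computation, polynomially many steps suffice.

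## 1 Introduction

A robot that can feel its collisions searches a grid of $n$ cells in $O(n)$ steps by depth-first search. Timperi, LaValle and LaValle [11] showed that this sensor can be removed. Any action sequence that contains every finite word eventually visits every cell of every finite connected grid. Their theorem gives no time bound, and they list tight bounds among their open problems.

Could a carefully designed blind plan be nearly as fast as depth-first search? We show that it cannot. For every plan, some corridor between opposite corners of an $m\times m$ square takes $\Omega(m^{10/3})$ steps to cross. In terms of the number of cells, the bound is $\Omega(n^{5/3})$. The proof gives every exponent below $\alpha_0\approx1.678$.

The role of randomness is a central question in [11]. Our bound also applies to the expected time of randomized plans, whatever the correlations between their actions. In the worst case, no blind strategy therefore improves on the $O(n^2)$ guarantee of a random walk by more than a factor $O(n^{1/3})$.

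Universal plans were also proposed as a way to gather data for learning. With detectors at the initial and goal states, an optimal plan is eventually found [11]. We show that, for a plan fixed in advance, this takes $\Omega(n^{8/3})$ steps in the worst case under any inference rule. We also give a plan and a rule that need only polynomially many steps.

## 2 The Length of Universal Plans

We study two questions.

- **Q1:** How many steps must a plan take before it has solved every grid with at most $n$ cells?
- **Q2:** How many steps must it take before an optimal plan can be inferred?

### 2.1 Earlier Bounds

The closest work on Q1 is by Funke, Nusser and Storandt [7]. They study sequences that solve all mazes in a rectangle from corner to corner, prove a cubic upper bound, and give methods for computing lower bounds. An $O(n^3)$ bound for all $n$-cell grids follows from the random-walk argument of Aleliunas et al. [1], because there are only $2^{O(n)}$ such grids up to translation. We know of no earlier asymptotic lower bound beyond the trivial $\Omega(n)$. David and Tiba [5] study the existence of universal sequences for infinite mazes.

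Superlinear bounds are known for universal traversal sequences of labelled graphs [2], including cycles [3,4,12]. There the adversary chooses the labels freely. In a grid, each label is the direction of its edge and the graph must fit in the plane without touching itself, so these bounds do not transfer.

We borrow from the work on cycles the idea of a recursion that folds a chain and charges its crossings to disjoint parts of the sequence. Order preservation is a familiar tool for automata [6], and our comparison of robots in a periodic corridor is the classical argument behind rotation numbers. Lemma 7 is a discrete form of the level-crossing formula for truncated variation [9]. The new ingredient is Proposition 10, which holds even though the folds of a planar corridor are long and can hold the robot inside them.

For Q2, our lower bound uses a crossing-sequence count in the style of Hennie [8]. Algorithms for learning automata without a reset, such as [10], choose their actions adaptively, which a universal plan cannot do.

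### 2.2 Basic Concepts and Notation

A *grid* is a finite set $X\subset\mathbb Z^2$ of *cells*, connected under unit steps. The action set $U$ consists of the four unit vectors, and
$$f(x,u)=\begin{cases}x+u,&x+u\in X,\\ x,&\text{otherwise.}\end{cases}$$
A *robot grid search problem* consists of a grid, an initial state $x_I\in X$, and a nonempty goal set $X_G\subset X$. We write $x^\frown w$ for the cell reached from $x$ by the action word $w$.

A *plan* is a sequence $(u_1,u_2,\ldots)$ of actions. A *randomized plan* is a random sequence whose distribution does not depend on the problem; deterministic plans are a special case. *Time $t$* is the moment after $t$ actions.

We use one standard fact about random walks [1].

> **(RW)** In a grid with at most $n$ cells, independent uniform actions take the robot from any cell to any other in expected time at most $4n^2$.

## 3 A Lower Bound for Grid Search Problems

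For $\alpha>1$, put
$$F(\alpha)=2^{-\alpha}+2\left(4^{-\alpha}+6^{-\alpha}+8^{-\alpha}+\cdots\right)=2^{1-\alpha}\left(\zeta(\alpha)-\tfrac12\right).$$
This function decreases from $\infty$ to $0$. Let $\alpha_0\approx1.678$ be the solution of $F(\alpha_0)=1$. The trapezoid rule for convex functions gives
$$\zeta(5/3)-\tfrac12\ \ge\ \tfrac12+2^{-5/3}+\tfrac12\,3^{-5/3}+\tfrac32\,3^{-2/3}>1.61>2^{2/3},$$
so $\alpha_0>5/3$.

**Theorem 1 (Lower bound for blind search).** *Let $1<\alpha<\alpha_0$. There is a constant $C$ such that, for every randomized plan and all integers $m\ge2$ and $T\ge1$, some corridor in $\{0,\ldots,m-1\}^2$ from $x_I=(0,0)$ to the goal $(m-1,m-1)$ satisfies*
$$\Pr[\text{the goal is reached within $T$ steps}]\le CT/m^{2\alpha}.$$
*Consequently, every plan needs $\Omega(n^\alpha)$ steps, in expectation if it is randomized, on some grid with at most $n$ cells.*

The proof repeatedly folds a corridor into a zigzag of $k$ copies. We show that a plan cannot serve all values of $k$ at once. For some $k$, the number of back-and-forth crossings falls by a factor $k^\alpha$, while the area grows by a factor of only about $k$.

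In Sections 3.1 and 3.2, we fix a deterministic action sequence $u_1,\ldots,u_T$.

### 3.1 Corridors, Passes, and Sweeps

**Definition 2 (Corridor; block).** A *corridor* is a finite or bi-infinite sequence of at least two distinct cells, in which two cells are adjacent in $\mathbb Z^2$ exactly when they are consecutive. We order its cells by their position in the sequence. A *block* of width $w\ge1$ and height $h\ge1$ is a corridor in $[0,w]\times[0,h]$ from $(0,0)$ to $(w,h)$, or a translate of one.

**Lemma 3 (No overtaking).** *If $x\le y$ are cells of a corridor, then $f(x,u)\le f(y,u)$ for every action $u$.*

*Proof.* Each robot moves by at most one position, so the order can fail only if two adjacent robots exchange cells. That requires both $x+u=y$ and $y+u=x$, which is impossible. ∎

**Definition 4 (Pass).** Let $J$ be a finite corridor. An interval $[t,t']$ with $0\le t<t'\le T$ is a *forward pass* of $J$ if a robot placed on the first cell at time $t$ is on the last cell at time $t'$, and on interior cells at all times in between. *Backward passes* are defined by exchanging the two ends.

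Passes do not change when $J$ is translated, or when the robot moves in a longer corridor containing $J$. Any robot that travels from one end of $J$ to the other makes a pass on the way.

**Lemma 5 (Opposite passes do not overlap).** *If $[t,t']$ is a forward pass and $[s,s']$ is a backward pass of $J$, then $t'\le s$ or $s'\le t$.*

*Proof.* Otherwise $t_0=\max(t,s)$ is less than $t_1=\min(t',s')$. At time $t_0$, one robot is at its starting end, so the forward robot is at or before the backward robot. At time $t_1$, one robot is at its finishing end, so the forward robot is at or after the backward robot. By Lemma 3, they are then on the same cell. Thus one of them has returned to its starting end, contrary to Definition 4. ∎

**Definition 6 (Sweep).** List all passes of $J$ by starting time. A *sweep* is a maximal run of passes with the same direction. Let $A(J)$ be the number of sweeps.

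By Lemma 5, $A(J)$ is the greatest length of a sequence of successive, non-overlapping passes with alternating directions. Such a sequence is obtained by choosing one pass from each sweep. In particular, $A(J)\le T$, and $A(J')\le A(J)$ whenever $J'$ is a corridor containing $J$.

We also need a fact about integer walks. Let $y=(y_0,\ldots,y_V)$ have steps $\pm1$. An *$r$-swing* is a pair $a<b$ with $|y_b-y_a|\ge r$. Let $N_r(y)$ be the greatest number of $r$-swings $(a_1,b_1),(a_2,b_2),\ldots$ that alternate in direction and satisfy $b_i\le a_{i+1}$.

**Lemma 7 (Swings of different sizes share the steps).** $\sum_{r\ge1}N_r(y)\le V$.

*Proof.* We use induction on $V$; the case $V=0$ is trivial. Let $R\ge1$ be the number of maximal monotone runs of $y$. Every swing contains a step in its own direction, so $N_1(y)\le R$.

Consider the midpoints $(y_{i-1}+y_i)/2$ for $1\le i\le V$. Consecutive midpoints are equal at the $R-1$ turning points and otherwise differ by one. Deleting immediate repeats and shifting by $1/2$ gives a walk $y'$ with $V-R$ steps.

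For $r\ge2$, an upward $r$-swing starting at the value $c$ contains a step with midpoint $c+\frac12$ and a later step with midpoint $c+r-\frac12$. Downward swings behave symmetrically. Hence $N_r(y)\le N_{r-1}(y')$. The sum is therefore at most $R+(V-R)$. ∎

### 3.2 Zigzags

Let $I$ be a block in $[0,w]\times[0,h]$. We call its forward passes *upward* and its backward passes *downward*. Put $p=w+2$ and $I_j=I+(jp,0)$ for $j\in\mathbb Z$. Connect $I_{j-1}$ to $I_j$ by a path called *joint $j$*:

- If $j$ is even, the joint leaves the lower left corner of $I_{j-1}$, goes down two steps, right $p$ steps, and up two steps.
- If $j$ is odd, it leaves the upper right corner of $I_{j-1}$, goes up two steps, right $p$ steps, and down two steps.

A joint includes its two end cells. Neighboring rectangles are separated by an empty column, and the joints create no extra adjacencies. The result is thus a bi-infinite corridor $Z$, which we order by increasing $j$. Translation by $(2p,0)$, denoted $\theta$, maps $Z$ to itself and raises joint numbers by two.

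For even $k\ge2$ and $q\in\{0,1\}$, the *zigzag* $J_k^q$ is the part of $Z$ consisting of $I_q,\ldots,I_{q+k-1}$ and the joints between them. Its first cell belongs to joint $q$ and its last cell to joint $q+k$.

```
         joint 1           joint 3
       +--------+        +--------+
       |        |        |        |
  .....*   .....*   .....*   .....*
  : I0 :   : I1 :   : I2 :   : I3 :
  *.....   *.....   *.....   *.....
           |        |
           +--------+
            joint 2
```
**Fig. 1.** The zigzag $J_4^0$. In each rectangle, a copy of $I$ connects the two starred corners.

We compare all zigzags with a single *reference robot*, which starts in joint $0$ of $Z$ at time $0$. Let $\sigma(t)$ be its position at time $t$. List the joints it visits, deleting immediate repeats, to obtain its *itinerary* $j_0,j_1,\ldots,j_V$. Each step of the itinerary is made by a pass of $I$, and these passes are alternately upward and downward.

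Call an index $1\le i<V$ *straight* if $j_{i-1}\ne j_{i+1}$. Let $S$ be the number of straight indices. The next two lemmas charge the long zigzags to $S$ and the short ones to $A(I)-S$.

**Lemma 8 (Long zigzags).** $\displaystyle\sum_{k=4,6,\ldots}\big(A(J_k^0)+A(J_k^1)\big)\le S.$

*Proof.* For $q\in\{0,1\}$, keep the terms of the itinerary that have parity $q$, delete immediate repeats, and replace each $j$ by $(j-q)/2$. This gives a walk $y^q$ with steps $\pm1$. Each straight index accounts for exactly one step of $y^0$ or $y^1$, so the two walks have $S$ steps in total.

Let $[t,t']$ be a forward pass of $J_k^q$, with $k\ge4$. Among the translates of $J_k^q$ by powers of $\theta$, choose the one whose first cell $z$ satisfies
$$z\le\sigma(t)<\theta z.$$
Let $z'$ be its last cell. A second robot placed on $z$ at time $t$ is on $z'$ at time $t'$. Lemma 3 gives $\sigma(t')\ge z'$. Hence, during $[t,t']$, the reference robot visits $\theta z$ and later $z'$.

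If $z$ is in joint $j$, these two cells are in joints $j+2$ and $j+k$. Thus $y^q$ makes an upward $(k/2-1)$-swing during $[t,t']$. Symmetrically, a backward pass forces a downward swing of that size.

Choosing one pass from each sweep of $J_k^q$ now gives $A(J_k^q)\le N_{k/2-1}(y^q)$. Sum over $k$ and $q$ and apply Lemma 7. ∎

**Lemma 9 (Short zigzags).** $A(J_2^0)+A(J_2^1)\le2\big(A(I)-S\big).$

*Proof.* Put $M=A(I)$ and number the sweeps of $I$ from $1$ to $M$. If $M=0$, all terms vanish, so assume $M\ge1$.

*Labelling the sweeps.* A pass $\pi$ of $J_2^0$, in either direction, opens with an upward pass of $I$ and closes with a downward one. For $J_2^1$, the opening pass is downward and the closing pass is upward. Let $g(\pi)$ be the number of the sweep containing the opening pass. Then $g(\pi)\le M-1$. The numbers arising from $J_2^0$ and from $J_2^1$ have opposite parities.

Suppose that $\pi$ and $\pi'$ are opposite passes of the same $J_2^q$, with $\pi$ first. By Lemma 5, the closing pass of $\pi$ starts between the starts of their opening passes. Hence $g(\pi)<g(\pi')$.

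We may therefore choose signs $s_1,\ldots,s_{M-1}$ so that $s_{g(\pi)}$ is the direction of $\pi$ for every pass $\pi$ of $J_2^0$ or $J_2^1$. Signs not fixed by this rule are arbitrary. The signs in the parity class belonging to $J_2^q$ change at least $A(J_2^q)-1$ times. Thus
$$A(J_2^0)+A(J_2^1)\le2+D,\qquad D=\#\{g:s_g\ne s_{g+2}\}.\tag{1}$$

*Strong and weak sweeps.* Let $g_i$ be the number of the sweep containing the pass that makes step $i$ of the itinerary. These passes alternate in direction, so $g_1<\cdots<g_V$.

If $i$ is straight, then steps $i$ and $i+1$ together form a pass of a translate of $J_2^0$ or $J_2^1$. Consequently, $s_{g_i}=j_i-j_{i-1}$. Call these $S$ numbers $g_i$ *strong*, and call the other $W=M-1-S$ numbers in $\{1,\ldots,M-1\}$ *weak*.

If $g$ and $g+1$ are both strong, then $g=g_i$ and $g+1=g_{i+1}$ for a straight index $i$. Steps $i$ and $i+1$ have the same direction, so $s_g=s_{g+1}$.

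*Counting sign changes.* Let $E=\{g:s_g\ne s_{g+1}\}$, and split $E$ into maximal intervals of consecutive integers. For each such interval $[a,b]$, the previous paragraph shows that $[a,b+1]$ contains a weak number. These enlarged intervals are disjoint. Hence $E$ has at most $W$ maximal intervals.

Finally, $s_g\ne s_{g+2}$ holds precisely when exactly one of $g$ and $g+1$ belongs to $E$. This happens at most twice per maximal interval, so $D\le2W$. The right side of (1) is therefore at most $2+2(M-1-S)=2(M-S)$. ∎

Adding half of Lemma 9 to Lemma 8 eliminates the reference robot.

**Proposition 10 (Zigzag inequality).** *For every block $I$ and every finite action sequence,*
$$\tfrac12\big(A(J_2^0)+A(J_2^1)\big)+\sum_{k=4,6,\ldots}\big(A(J_k^0)+A(J_k^1)\big)\le A(I).$$

### 3.3 Proof of the Lower Bound

To iterate the construction, we turn each zigzag into a block.

**Lemma 11 (Completing a zigzag).** *If $I$ has width $w$ and height $h$, then $J_k^q$ is contained in a block of width $k(w+2)+2$ and height $h+4$.*

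*Proof.* Translate the $k$ rectangles so that they span $[0,d]\times[0,h]$, where $d=k(w+2)-2$. Extend each end of $J_k^q$ by two vertical steps away from its rectangle.

From the first end, continue horizontally to the column $x=-2$, and then vertically to $(-2,-2)$. From the last end, continue horizontally to the column $x=d+2$, and then vertically to $(d+2,h+2)$.

The added horizontal segments run outward along the rows $y=-2$ and $y=h+2$, at distance at least $p\ge3$ from the joints in those rows. The two outer columns are at distance two from $[0,d]\times[-2,h+2]$. No extra adjacency arises. ∎

**Proposition 12 (Blocks with few sweeps).** *Let $1<\alpha<\alpha_0$. There is a constant $C$ such that, for the first $T\ge1$ actions of any randomized plan and every $m\ge2$, some block $B$ of width and height $m-1$ satisfies*
$$\mathbb E\,A(B)\le CT/m^{2\alpha}.$$

*Proof.* Since $F(\alpha)>1$, there is an even $K$ such that
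$$2^{-\alpha}+2\left(4^{-\alpha}+6^{-\alpha}+\cdots+K^{-\alpha}\right)\ge1.$$
Take expectations in Proposition 10. For every block $I$, some even $k\le K$ and some $q$ must satisfy
$$\mathbb E\,A(J_k^q)\le k^{-\alpha}\,\mathbb E\,A(I).\tag{2}$$
Otherwise the left side of that proposition would exceed the right side in expectation. The same holds with the coordinate axes exchanged.

Start with the three-cell block $B_0$ consisting of $(0,0)$, $(1,0)$ and $(1,1)$. Let $a_j\le b_j$ be the side lengths of $B_j$. To form $B_{j+1}$, place the copies of $B_j$ in the direction of its shorter side, choose a zigzag of $k_j$ copies satisfying (2), and apply Lemma 11. Then
$$\mathbb E\,A(B_j)\le T\,(k_0\cdots k_{j-1})^{-\alpha},\tag{3}$$
and the side lengths of $B_{j+1}$ are $k_j(a_j+2)+2$ and $b_j+4$, in some order.

It remains to estimate these lengths. Since $2\le k_j\le K$, induction gives
$$b_j\le Ka_j,\qquad b_{j+1}\le4Kb_j,\qquad a_jb_j\ge2^j.$$
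In particular, $b_j\ge2^{j/2}$. Also $k_j(a_j+2)+8\le k_j(a_j+6)$, so
$$(a_{j+1}+6)(b_{j+1}+6)\le k_j\,(a_j+6)(b_j+6)\left(1+4\cdot2^{-j/2}\right).$$
The product of the last factors over all $j$ converges. Therefore
$$a_jb_j\le C_0\,k_0\cdots k_{j-1}$$
for an absolute constant $C_0$.

Choose the last $j$ with $b_j\le m-1$. Then $b_j\ge m/(4K)$, so $a_jb_j\ge m^2/(16K^3)$. By (3),
$$\mathbb E\,A(B_j)\le(16K^3C_0)^\alpha\,T/m^{2\alpha}.$$
Extend $B_j$ from its upper right corner, first rightward and then upward, until its width and height are $m-1$. The result is a block, and its number of sweeps has not increased. ∎

*Proof of Theorem 1.* Take $B$ from Proposition 12. Reaching its last cell from its first within $T$ steps implies $A(B)\ge1$, so Markov's inequality gives the first claim.

For the second claim, let $n$ be large, and take $m=\lfloor\sqrt n\rfloor$ and $T=\lfloor m^{2\alpha}/(2C)\rfloor$. The corridor has at most $n$ cells, and the plan needs more than $T$ steps with probability at least $1/2$. ∎

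## 4 Learning Optimal Plans

As in [11], give the robot two detectors. After each step, one reports whether it is at $x_I$ and the other whether it is in $X_G$. The plan is still fixed in advance and does not stop at the goal. A *learner* receives the actions and readings and proposes an *optimal plan*, that is, a shortest action word from $x_I$ to $X_G$. We place no limit on its computation or memory.

The algorithm in [11] outputs a contiguous piece of the executed plan. There are $\binom{2r}{r}$ *staircases* with $r$ steps right and $r$ steps up. Each is a block with its own unique optimal plan, of length $2r$. Since $T$ actions contain at most $T$ pieces of that length, this algorithm needs $2^{\Omega(n)}$ steps in the worst case. We now show that other learners can be much faster, but must still take more than quadratic time.

### 4.1 A Limit for All Learners

**Theorem 13 (Lower bound for learning).** *Let $1\le\beta<1+\alpha_0$; for example, $\beta=8/3$. For every randomized plan and every randomized learner, there is a corridor with at most $n$ cells on which the output after $T=\lfloor n^\beta\rfloor$ steps is optimal with probability $o(1)$ as $n\to\infty$.*

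*Proof.* Choose $\alpha$ with $\max(1,\beta-1)<\alpha<\alpha_0$. Put $m=\lfloor\sqrt{n/3}\rfloor$ and $r=\lfloor n/6\rfloor$, and take $B$ from Proposition 12.

For each of the $\binom{2r}{r}\ge2^r$ staircases $Y$, join the blocks $B$, $Y$ and $B$ in this order, identifying each last cell with the next first cell. The result is a corridor with at most $n$ cells. Put $x_I$ at its first cell and the goal at its last. Different staircases give different unique optimal plans.

Fix the random choices of the plan and the learner. An *excursion* starts at a visit to a detector cell, reaches $Y$, and ends at the next visit to a detector cell, if there is one by time $T$. Every excursion contains a pass of a copy of $B$. The robot's passes of each copy alternate in direction, so there are at most $2A(B)$ excursions.

After a visit to a detector cell, the motion is independent of $Y$ until the robot reaches $Y$. From then on, both detectors are silent until the excursion ends. The readings are thus determined by the ending times and ending cells of the excursions. As $Y$ varies, there are at most $(2T+1)^{2A(B)}$ reading sequences.

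Put $a=r/(4\log_2(2T+1))$. If $A(B)\le a$, there are at most $2^{r/2}$ reading sequences, so the learner is correct for at most $2^{r/2}$ staircases. For uniformly random $Y$, its success probability is therefore at most
$$2^{-r/2}+\Pr[A(B)>a]\le2^{-r/2}+O\!\left(n^{\beta-\alpha-1}\log n\right)=o(1).$$
Some fixed $Y$ satisfies the same bound. ∎

### 4.2 A Polynomial Number of Steps Suffices

Place $x_I$ at the origin. Let $H(y)$ be the expected time to reach the origin from $y$ under independent uniform actions. The following lemma lets us turn a one-cell discrepancy between two grids into a difference in return times.

**Lemma 14 (Neighbors can be told apart).** *Let $X$ be a grid with at most $n$ cells that contains the origin, and let $b,b+e\in X$ with $e\in U$. Some word $w$ of the form $v^j$ or $v^j(-e)$, with $v\in U$ and $0\le j\le n$, satisfies*
$$\big|H(b^\frown w)-H((b+e)^\frown w)\big|\ge\tfrac12.$$

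*Proof.* Suppose not. Write $\Delta_u(y)=H(y)-H(f(y,u))$. We have $H(0)=0$, while every $y\ne0$ satisfies $H(y)\ge1$ and $\sum_{u\in U}\Delta_u(y)=4$.

Let $v$ be perpendicular to $e$. Suppose that $v^j$, with $j\le n$, takes $b$ and $b+e$ to cells $y$ and $y+e$. Neither is the origin, since their $H$-values differ by less than $1/2$. The words $v^j$ and $v^j(-e)$ give $|\Delta_e(y)|<1/2$ and $|\Delta_{-e}(y)|<1/2$. Hence
$$\Delta_v(y)+\Delta_{-v}(y)>3.\tag{4}$$
For $j=0$, this lets us choose $v$ with $\Delta_v(b)>1$.

Now suppose that $j<n$ and $\Delta_v(y)>1$. The next action $v$ moves $y$ to $y+v$ and lowers $H$ by more than one. It must also move $y+e$, since otherwise the two $H$-values would differ by more than $1/2$. So (4) applies at $y+v$. As $\Delta_{-v}(y+v)<0$, it gives $\Delta_v(y+v)>1$.

By induction, $X$ contains the $n+1$ cells $b,b+v,\ldots,b+nv$, a contradiction. ∎

**Theorem 15 (Learning in polynomially many steps).** *There are a deterministic plan and a computationally unrestricted learner such that, on every robot grid search problem with $n\ge2$ cells, the output is optimal from step $O(n^8\log^3n)$ onward.*

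*Proof.* Fix $n$ and put $L=8n^2\lceil\log_2(64n^2)\rceil$. By (RW) and repeated use of Markov's inequality, $L$ uniform actions miss a given cell with probability at most $1/(64n^2)$.

Consider distinct grids $X$ and $X'$ that contain the origin and have at most $n$ cells. Place a robot anywhere in each, and give both the same actions. A word *separates* the robots if, at some moment, exactly one of them is at the origin. Let $H$ and $H'$ be the expected hitting times in the two grids.

*A gap in hitting times can be detected.* Suppose that the robots are at $y$ and $y'$, with $|H(y)-H'(y')|\ge1/4$. Truncating a hitting time at $L$ lowers its mean by at most $4n^2/(64n^2)=1/16$. The truncated means therefore differ by at least $1/8$. Hence $L$ uniform actions separate the robots with probability at least $1/(8L)$.

*A gap can be created.* A *split* is a step at which both robots are on the same cell and the action is blocked in exactly one grid. Since $X\ne X'$, the component of the origin in $X\cap X'$ contains a cell at which some action would cause a split.

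With probability at least $(63/64)^2/4>1/5$, a uniform word of length $2L+1$ takes the first robot to the origin, then to this cell, and then applies this action. In that event the word separates the robots or contains a split, since robots that are together stay together until a split occurs.

Suppose that a split occurs at step $\tau$, at a cell $x$, with an action $e$ blocked in $X$ only; the other case is symmetric. The positions are $(x,x)$ after $\tau-1$ actions and $(x,x+e)$ after $\tau$ actions. Take $w$ from Lemma 14 for the cells $x$ and $x+e$ of $X'$. By the triangle inequality, applying $w$ to one of these two pairs of positions produces a gap of at least $1/4$ between $H$ and $H'$.

*Constructing the plan.* A *round* consists of three independent parts:

1. Draw a uniform word of length $2L+1$ and apply its first $\ell$ actions, with $\ell$ uniform in $\{0,\ldots,2L+1\}$.
2. Apply $v^j$, with $v$ uniform in $U$ and $j$ uniform in $\{0,\ldots,n\}$.
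3. Apply $L+1$ uniform actions, the first of which can supply the final letter $-e$ of $w$.

From any two starting positions, a round separates the robots with probability at least
$$\frac15\cdot\frac1{2L+2}\cdot\frac1{4(n+1)}\cdot\frac14\cdot\frac1{8L}=\Omega\!\left(\frac1{nL^2}\right).$$
It also visits any given cell with probability at least $1/2$.

There are $2^{O(n)}$ choices of grids, starting positions and target cells. By a union bound, some concatenation $\omega_n$ of $O(n^2L^2)$ rounds separates all these pairs and visits every cell of each grid from every start. Its length is $O(n^2L^3)=O(n^8\log^3n)$. Use the plan $\omega_2\omega_4\omega_8\cdots$.

*Constructing the learner.* The learner selects a smallest grid consistent with the readings of the initial-state detector. Once $\omega_N$ has been executed for some $N\ge n$, this is the true grid, and it remains so. The learner reconstructs the trajectory, which has visited every cell, and identifies $X_G$ from the goal readings. It then outputs a shortest path. Taking the first power of two $N\ge n$ gives the stated bound. ∎

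## 5 Conclusions

On finite planar grids with four unit actions, removing all sensing increases the worst-case search time by a polynomial factor. Neither the choice of sequence nor randomization avoids this, even in corridors. With start and goal detectors and a plan fixed in advance, optimal plans can be learned in polynomially many steps, but this takes polynomially longer in the worst case than a random walk needs to reach the goal.

We have not shown that these bounds are tight. The search exponent lies between $\alpha_0\approx1.678$ and $2$ for randomized plans, and between $\alpha_0$ and $3$ for deterministic plans. One loss occurs in Lemma 8, where the reference robot may start almost a full period ahead of the robot it is compared with. Open problems include closing these gaps, deciding whether deterministic plans need more than quadratic time, and making the learner of Theorem 15 computationally efficient.
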